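# BOX CONSTRAINTS ON THE GRADIENT WITH HÖLDER LOADS: $C^{1,1}$ REGULARITY FOR THE LAPLACIAN HOLDS EXACTLY UP TO DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational inequality for the Dirichlet Laplacian with the constraint $|\nabla y|_\infty\le1$ is studied on smooth bounded domains in $\mathbb R^n$. For variable loads, such as those arising in optimal control, it is in general not equivalent to an obstacle problem. For $n\le3$, every Hölder continuous load is shown to produce a state of class $C^{1,1}$ up to the boundary, and the same holds for every polyhedral norm. For each $n\ge4$, a load is constructed that is Hölder continuous with every exponent below one and whose state has unbounded second derivatives near an interior point.

**Key words.** variational inequality, pointwise gradient constraints, optimal regularity, critical dimension, double obstacle problem

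**AMS subject classifications.** 35B65, 35J86, 35R35, 49J40

## 1. Introduction.

Variational inequalities with pointwise bounds on the gradient originate in elastoplasticity. Their optimal control was studied by Hintermüller and Surowiec [10], who treat bounds in the maximum norm alongside the obstacle problem and bounds in the Euclidean norm separately. Their paper ends with a regularity question: they conjecture that the Euclidean problem has a bounded multiplier for sufficiently smooth data. We ask how far the analogy between the maximum norm constraint and the obstacle problem extends to regularity.

Given a bounded domain $\Omega\subset\mathbb R^n$ and a load $u$, let $y=S(u)$ solve

$$
y\in M,\qquad \int_\Omega\nabla y\cdot\nabla(y'-y)\ge\int_\Omega u\,(y'-y)\quad\forall y'\in M,\tag{1}
$$

where

$$
M:=\{y\in H^1_0(\Omega)\mid |\partial_iy|\le1\text{ a.e.},\ 1\le i\le n\}.\tag{2}
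$$

For the obstacle problem with a smooth obstacle, a Hölder continuous load gives a locally $C^{1,1}$ solution in every dimension; see [5]. For gradient constraints, $W^{2,p}$ estimates with $p<\infty$ go back to Brezis and Stampacchia [4]; see also Jensen [11]. Bounded second derivatives were obtained by Caffarelli and Rivière [6] for the torsion problem with constant load. Safdari [14] proved them in all dimensions and for arbitrary convex constraints, for integrands that do not depend on $x$.

The last two results rest on an equivalence with obstacle problems, first observed in [3]. This equivalence is not available for general loads, and a control is rarely constant. The estimates of Evans [7] and Wiegner [19] allow variable data, but concern a Bellman equation that in general differs from the variational inequality; see [13]. We know of no published result that decides $C^{1,1}$ regularity for (1)–(2) with variable loads.

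We settle this question for the class of Hölder continuous loads on smooth domains.

(i) If $n\le3$ and $u\in C^{0,\alpha}(\overline\Omega)$ for some $\alpha>0$, then $S(u)\in C^{1,1}(\overline\Omega)$. The cube in (2) may be replaced by any centrally symmetric polytope (Theorem 4.1).

(ii) If $n\ge4$, there is $u\in\bigcap_{\alpha<1}C^{0,\alpha}(\overline\Omega)$ with $S(u)\notin C^{1,1}_{\rm loc}(\Omega)$ (Theorem 6.1).

Thus the analogy with the obstacle problem holds in the physical dimensions and in no others. In particular, the theorem of [14] does not extend to Hölder continuous dependence on $x$, even for the Dirichlet energy and the cube.

Both proofs view the slices of $y$ transversal to the active directions as ordered membranes. For finitely many totally ordered membranes, $C^{1,1}$ regularity is due to Savin and Yu [16]. In (i) we follow averaged Hessians through the scales, as in [2, 8]. Where they are large, only one direction is active, and we average along it over intervals that shrink with the scale. In dimension four, two directions can be active while two transversal variables remain. The membranes can then form a long zigzag, along which the Hessian accumulates. The accumulation is driven by the double-cone solutions of the planar double obstacle problem found by Aleksanyan [1].

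Section 2 fixes notation and section 3 bounds the Laplacian of the state. Section 4 proves (i). Section 5 constructs a finite zigzag of membranes, and section 6 embeds it into (1) to prove (ii). No result of [10] is used.

## 2. Notation and basic concepts.

**Assumptions and notation.** Throughout, $n\ge2$ and $\Omega$ is bounded with $C^\infty$ boundary. In sections 3 and 4 we allow

$$
M=\{y\in H^1_0(\Omega)\mid \partial_ey\le\psi_e\text{ a.e. for all }e\in\mathcal E\},\tag{3}
$$

where $\mathcal E=-\mathcal E$ is a finite spanning set of unit vectors and $\psi_e=\psi_{-e}>0$ are constants. Equivalently, $|\nabla y|_*\le1$ for the norm $|p|_*:=\max_e e\cdot p/\psi_e$. For $y=S(u)$, the *reaction* $\mu:=u+\Delta y$ satisfies

$$
\langle\mu,y'-y\rangle\le0\quad\forall y'\in M.\tag{4}
$$

If $y\in C^1(\overline\Omega)$, a direction $e$ is *active* at $x$ when $\partial_ey(x)=\psi_e$. A point is *inactive* if no direction is active there. By (4), $\mu$ vanishes on the inactive set.

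**Classical estimates.** Besides $L^p$ and Schauder theory [9], we use the following facts.

(a) If $w\ge0$ and $|\Delta w|\le\omega$ in $B_{4r}$, the Harnack and gradient estimates [9] give

$$
\sup_{B_{2r}}w+r\sup_{B_r}|\nabla w|\le C\Big(\inf_{B_{2r}}w+\omega r^2\Big).\tag{5}
$$

(b) The Green function of $\Omega$ satisfies $|D_x^kG(x,\xi)|\le C|x-\xi|^{2-n-k}$ for $k=1,2,3$; see [12].

(c) A local minimizer $U$ of the Dirichlet energy between obstacles $\varphi^-\le\varphi^+$ with $|\Delta\varphi^\pm|\le K$ satisfies $|\Delta U|\le K$. This is the Lewy–Stampacchia inequality; see [17].

**Planar potentials.** Let $\mathcal L$ denote the functions on $\mathbb R^2$ that are the sum of an affine function and the logarithmic potential of a bounded, compactly supported density.

Let $q$ be a positive definite quadratic form with $\Delta q=1$. There is a centered ellipse $E$ whose logarithmic potential equals $q$ up to a constant inside $E$; see [15]. Hence there is $\omega\in q+\mathcal L$ with

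$$
\omega=0\text{ on }E,\qquad \Delta\omega=\mathbf 1_{\mathbb R^2\setminus E}.\tag{6}
$$

Each pure second derivative of $\omega$ is bounded and harmonic outside $E$, with nonnegative boundary values. Thus $\omega$ is convex and nonnegative.

## 3. A bound on the Laplacian.

The next result adapts the resolvent argument of [4].

**PROPOSITION 3.1.** *If $u\in L^\infty(\Omega)$, then $\|\Delta S(u)\|_\infty\le\max\{\|u\|_\infty,C\}$ with $C=C(\Omega,M)$. In particular, $S$ maps bounded subsets of $L^\infty(\Omega)$ to bounded subsets of $W^{2,p}(\Omega)$ for every $p<\infty$.*

*Proof.* Measure distances in the norm dual to $|\cdot|_*$. Extend $y=S(u)$ by $\operatorname{dist}(\cdot,\Omega)$ to a $1$-Lipschitz function $\bar y$ on $\mathbb R^n$. It dominates the signed distance to $\partial\Omega$, taken negative in $\Omega$. Since $\partial\Omega$ is smooth, for $x_0\in\partial\Omega$ with outer normal $\nu$ we obtain

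$$
\bar y(x)\ge\nu\cdot(x-x_0)/|\nu|_*-C|x-x_0|^2\qquad\forall x\in\mathbb R^n.
$$

The function $z:=(1-\varepsilon\Delta)^{-1}\bar y$ is the convolution of $\bar y$ with a radial probability density of second moment $2n\varepsilon$. Hence $|\nabla z|_*\le1$, and $z\ge-C_1\varepsilon$ on $\partial\Omega$.

Put $K:=\max\{\|u\|_\infty,C_1\}$ and $w:=(y-z-K\varepsilon)^+\in H^1_0(\Omega)$. Then $y-w=\min\{y,z+K\varepsilon\}\in M$, so $\int\nabla y\cdot\nabla w\le\int uw$. On $\{w>0\}$ we have $-\Delta z=(y-z)/\varepsilon>K\ge u$. Therefore $\int|\nabla w|^2\le0$, which means that $-\Delta z\le K$ in $\Omega$. Letting $\varepsilon\to0$ gives $-\Delta y\le K$. The same argument applies to $-y$. ∎

## 4. Optimal regularity: Dimensions two and three.

**THEOREM 4.1 (optimal regularity).** *Let $n\le3$, let $M$ be given by (3), and let $u\in C^{0,\alpha}(\overline\Omega)$ with $0<\alpha<1$. Then $y=S(u)\in C^{1,1}(\overline\Omega)$, with a bound depending only on $\Omega$, $M$, $\alpha$, and $\|u\|_{C^{0,\alpha}}$.*

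Constants in this section depend only on these data. Let $y^u\in C^{2,\alpha}(\overline\Omega)$ solve $-\Delta y^u=u$ with zero boundary values. Define the truncated and averaged Hessians

$$
H(x,r):=D^2y^u(x)-\int_{\Omega\setminus B_r(x)}D_x^2G(x,\xi)\mu(\xi)\,d\xi,\qquad
\bar H(x,r):=\frac1{|B_r|}\int_{B_r(x)}D^2y .
$$

By Proposition 3.1, $\mu$ is bounded. So $H$ is continuous in $r$, and

$$
|\operatorname{tr}H(x,r)|\le C,\qquad |H(x,r)|\le C\big(1+\log^+(1/r)\big).\tag{7}
$$

Split $\mu$ into its parts inside and outside $B_{Kr}(x)$, with $K$ large and fixed. The Green potential of the first part has gradient $O(r)$. That of the second has third derivatives $O(1/r)$ in $\overline\Omega\cap B_{Kr/2}(x)$. Since $H(x,Kr)-H(x,r)$ is bounded, it follows that

$$
|\nabla y(x')-\nabla y(x'')-H(x,r)(x'-x'')|\le Cr\qquad\forall x',x''\in\overline\Omega\cap B_{10r}(x).\tag{8}
$$

The divergence theorem then gives $|H(x,r)-\bar H(x,r)|\le C$ whenever $B_r(x)\subset\Omega$.

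**LEMMA 4.2 (large Hessians).**

1. *If $B_{6r}(x)\subset\Omega$ and $e$ is active at a point of $B_{5r}(x)$, then $|H(x,r)e|\le C$.*
2. *There is $N_0$ such that $|H(x,r)|\ge N_0$ implies $B_{6r}(x)\subset\Omega$.*

*Proof.* Write $H=H(x,r)$. If $e$ is active at $x_1$, then $\partial_ey$ is maximal there. In the first case, (8) gives $He\cdot\xi\le Cr$ for all $|\xi|\le r$, which proves assertion 1.

Now let $x_0\in\partial\Omega\cap B_{6r}(x)$, with normal $\nu$. We must bound $H$. Increasing $r$ up to the distance from $x$ to the active set does not change $H$. By (7), we may therefore assume that $r$ is small and that some $e$ is active at a point $x_1$ with $|x_1-x|\le r$.

Let $\tau,\tau'\perp\nu$ be unit vectors. There are points of $\overline\Omega$ within $O(r^2)$ of $x_1\pm r\tau$. As $r|H|\le C$, (8) yields $|He\cdot\tau|\le C$. There is also a boundary point within $O(r^2)$ of $x_0+r\tau$, and $\tau'\cdot\nabla y=O(r)$ at that point. Hence $|H\tau\cdot\tau'|\le C$.

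Finally, $\psi_e=\partial_ey(x_1)=(e\cdot\nu)\partial_\nu y(x_0)+O(r^{1/2})$, so $|e\cdot\nu|\ge c>0$. Thus $H\nu\cdot\tau$ is bounded, and the trace bound controls $H\nu\cdot\nu$. ∎

Fix $e\in\mathcal E$ and an origin in $\Omega$. Write points as $(s,z)=se+z$ with $z\perp e$, and set

$$
v:=\psi_es-y,\qquad d(s):=v(se)-v(0).
$$

Then $\Delta v=u-\mu$ and $\partial_sv\ge0$, with equality exactly where $e$ is active.

**LEMMA 4.3 (comparison along a line).** *Let $s_1\le s_2$. Suppose that a convex set $U\subset\Omega$ contains $B_{4r}(s_1e)$ and $B_{4r}(s_2e)$, and that $\operatorname{osc}_U\Delta v\le3\omega$. Then*

$$
\frac{|\nabla v(s_2e)-\nabla v(s_1e)|}{r}+|\bar H(s_2e,r)-\bar H(s_1e,r)|\le C_n\Big(\omega+\frac{d(s_2)-d(s_1)}{r^2}\Big).\tag{9}
$$

*If, moreover, $e$ is active on $[s_1,s_2]\times\{z\}$ for some $|z|\le r$, then*

$$
d(s_2+r)-d(s_1-r)\le C_n\omega r^2 .\tag{10}
$$

*Here $C_n$ depends only on $n$.*

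*Proof.* The function $w(\xi):=v(s_2e+\xi)-v(s_1e+\xi)$ is nonnegative on $B_{4r}$, with $|\Delta w|\le3\omega$. So (5) and the divergence theorem give (9). Under the additional hypothesis $w(z)=0$, whence $d(s_2)-d(s_1)\le C\omega r^2$.

On $B_{4r}(s_ie)$, subtract from $v$ a Newtonian potential $p$ with $|\nabla p|\le C\omega r$ such that $\Delta(v-p)$ is constant. Then $\partial_s(v-p)$ is harmonic, at least $-C\omega r$, and at most $C\omega r$ at $(s_i,z)$. Harnack's inequality gives $\partial_sv\le C\omega r$ on $B_{2r}(s_ie)$, and (10) follows. ∎

**LEMMA 4.4 (balance along lines).** *Let $U\subset\Omega$ be open and convex, and suppose that no direction other than $e$ is active in $U$. For a.e. $z$, whenever $(s^-,z)$ and $(s^+,z)$ are inactive points of $U$ with $s^-<s^+$,*

$$
\int_{s^-}^{s^+}\mu(s,z)\,ds=0,\qquad |\mu(\cdot,z)|\le[u]_\alpha(s^+-s^-)^\alpha\ \text{ a.e. on }(s^-,s^+).
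$$

*Proof.* Take two disjoint boxes $J^\pm\times Q$ with rational data, compactly contained in the inactive part of $U$. Let $\varphi(s,z)=\varphi_1(s)\varphi_2(z)$ be a test function with $\operatorname{supp}\varphi_2\subset Q$, $\operatorname{supp}\varphi_1'\subset J^-\cup J^+$, and $\varphi_1=1$ between the two intervals. Then $y\pm t\varphi\in M$ for small $t$, so $\int\mu\varphi=0$.

Consequently, for a.e. $z$, a primitive of $\mu(\cdot,z)$ is constant on the closure of the inactive part of the line. This proves the first assertion. It also shows that $\mu=0$ a.e. on that closure, and that $\mu$ has mean zero on each complementary interval $J\subset(s^-,s^+)$.

On such an interval, $v(\cdot,z)$ is constant. For each $t$, the Laplacian of $v(\cdot+te)-v$ vanishes a.e. on the zero set of this function. By Fubini's theorem, for a.e. $z$, the function $u-\mu=\Delta v$ is a.e. constant on every such $J$. Hence $\mu$ equals $u$ minus its mean over $J$. ∎

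*Proof of Theorem 4.1.* Fix $x\in\Omega$ and take it as the origin. By Lebesgue's differentiation theorem, it suffices to bound $\bar H(0,r)$, uniformly in $x$, along some sequence $r\to0$.

Let $N_1$ be a large constant. If $|H(0,r)|<N_1$ for all $r$, we are done. Otherwise $|H(0,r_0)|=N_1$ for some $r_0$. This radius is small by (7), and $B_{6r_0}\subset\Omega$ by Lemma 4.2. If $B_{r_0}$ is inactive, then $H(0,r)=H(0,r_0)$ for $r\le r_0$, and we are done again. So let $e$ be active somewhere in $B_{r_0}$. Then $|H(0,r_0)e|\le C$. For $n=2$, this and the trace bound contradict the choice of $N_1$. It remains to treat $n=3$.

Put $L_{-1}:=\operatorname{diam}\Omega$, $K:=4C_n$, and $\omega_0:=FL_{-1}^\alpha$, where $F>[u]_\alpha$ is so large that $|\mu|\le\omega_0$.

*Step 1: A neighborhood with one active direction.* Move along the axis from $0$, in either direction, as long as $|d(s)|\le K\omega_0r_0^2$ and $B_{5r_0}(se)\subset\Omega$. By (9),

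$$
|H(se,r_0)-H(0,r_0)|\le C,\qquad|\nabla y(se)-\nabla y(0)|\le Cr_0,\tag{11}
$$

with $C$ independent of $N_1$. For large $N_1$, Lemma 4.2 gives $B_{6r_0}(se)\subset\Omega$, so the boundary never stops us. We reach an interval $I_0=[a_0,b_0]$ with $-d(a_0)=d(b_0)=K\omega_0r_0^2$.

Only $e$ can be active in $U_0:=\bigcup_{s\in I_0}B_{5r_0}(se)$. Indeed, the gradient estimate in (11) and the smallness of $r_0$ exclude $-e$. If some $e'\ne\pm e$ were active in $B_{5r_0}(se)$, the symmetric $3\times3$ matrix $H(se,r_0)$ would be bounded on $e$ and $e'$ and have bounded trace. It would then be bounded, contrary to (11).

*Step 2: Shrinking intervals.* Set $r_k:=5^{-k}r_0$ and define recursively

$$
\omega_k:=FL_{k-1}^\alpha,\qquad I_k=[a_k,b_k],\qquad L_k:=|I_k|+10r_k,\qquad U_k:=\bigcup_{s\in I_k}B_{5r_k}(se),
$$

where $I_k\subset I_{k-1}$ is chosen with $-d(a_k)=d(b_k)=K\omega_kr_k^2$. This is possible because $L_k$ and $\omega_k$ are nonincreasing.

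We show by induction that $|\mu|\le\omega_k$ on $U_k$. If this holds for $k$, then $\operatorname{osc}_{U_k}\Delta v\le3\omega_k$. Moreover,

$$
d(b_k)-d(b_{k+1})=d(a_{k+1})-d(a_k)\ge2C_n\omega_kr_k^2 .
$$

By (10), every line with $|z|\le r_k$ therefore has inactive points $(s^\pm,z)$ with

$$
s^-\in[a_k-r_k,a_{k+1}-r_k],\qquad s^+\in[b_{k+1}+r_k,b_k+r_k].
$$

Each point of $U_{k+1}$ lies between two such points. Lemma 4.4 gives $|\mu|\le FL_k^\alpha=\omega_{k+1}$ on $U_{k+1}$, which completes the induction.

For $|t|\le r_k$, the intervals $I_k+t$ and $[s^-,s^+]$ differ by a set of measure at most $|I_k|-|I_{k+1}|+4r_k\le L_k-L_{k+1}$. Lemma 4.4 thus also gives, for a.e. $\xi\in B_{r_k}$,

$$
\Big|\int_{I_k}\mu(se+\xi)\,ds\Big|\le\omega_k\min\{|I_k|,L_k-L_{k+1}\}.\tag{12}
$$

*Step 3: Summation.* Put $\vartheta_k:=(L_k-L_{k+1})/L_k$. Distinguishing $|I_k|\ge r_k$ from $|I_k|<r_k$, we find

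$$
|I_k|-|I_{k+1}|\le\min\{|I_k|,L_k-L_{k+1}\}\le11\vartheta_k|I_k|.\tag{13}
$$

Let $h_k(s):=\bar H(se,r_k)$, and let $m_k$ be its mean over $I_k$. By (9), both $h_k$ and $h_{k+1}$ have oscillation at most $C\omega_k$ on $I_k$.

The difference of the normalized indicators of $B_{r_{k+1}}$ and $B_{r_k}$ is the Laplacian of a radial $C^{1,1}$ function $\phi_k$ supported in $\overline B_{r_k}$. Hence

$$
h_{k+1}(s)-h_k(s)=\int D^2\phi_k(\xi)\,(\mu-u)(se+\xi)\,d\xi,
$$

where $|D^2\phi_k|\le Cr_k^{-n}$ and $\int D^2\phi_k=0$. Average over $I_k$, and then replace $I_k$ by $I_{k+1}$ in the mean of $h_{k+1}$. By (12) and (13),

$$
|m_{k+1}-m_k|\le C\omega_k\vartheta_k+Cr_k^\alpha .
$$

These increments are summable, since

$$
\sum_kL_{k-1}^\alpha\vartheta_k\le\sum_k(L_{k-1}^\alpha-L_k^\alpha)+\sum_k\int_{L_{k+1}}^{L_k}t^{\alpha-1}dt\le\Big(1+\frac1\alpha\Big)L_{-1}^\alpha .
$$

As $|h_k(0)-m_k|\le C\omega_k$, we conclude that $|\bar H(0,r_k)|\le N_1+C$ for all $k$. ∎

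## 5. A zigzag of planar membranes.

In this section $\zeta\in\mathbb R^2\cong\mathbb C$. Fix $N\ge4$ and put

$$
h:=\tfrac12(\zeta_1^2-\zeta_2^2),\qquad q_\kappa:=\tfrac14|\zeta|^2+\tfrac\kappa2h,\qquad\kappa_0:=1/N,
$$

$$
f_j:=(-1)^{j+1},\qquad Q_j:=\tfrac14f_j|\zeta|^2+(j-\tfrac N2)\kappa_0h,\qquad\bar Q_j:=\tfrac12(Q_{j-1}+Q_j).
$$

We consider membranes $X_0,\dots,X_N$ of unit weight. Of the pair $X_{j-1},X_j$, let $X_j^+$ be the one with odd index and $X_j^-$ the other. Between them lies a membrane $U_j$ of small weight $\theta_j:=\theta j(N+1-j)$. Note that $\theta_0=\theta_{N+1}=0$.

**PROPOSITION 5.1 (accumulation of the Hessian).** *For all sufficiently small $\theta>0$, depending on $N$, there are $X_j\in Q_j+\mathcal L$, $U_j\in\bar Q_j+\mathcal L$, and bounded, compactly supported $\lambda_j^\pm\ge0$ such that*

$$
X_j^-\le U_j\le X_j^+,\qquad\Delta U_j=\lambda_j^+-\lambda_j^-,\qquad\lambda_j^\pm(U_j-X_j^\pm)=0\qquad(1\le j\le N),\tag{14}
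$$

$$
\Delta X_j-f_j=\begin{cases}-\theta_j\lambda_j^+-\theta_{j+1}\lambda_{j+1}^+,&j\text{ odd},\\ \phantom{-}\theta_j\lambda_j^-+\theta_{j+1}\lambda_{j+1}^-,&j\text{ even}\end{cases}\qquad(0\le j\le N),\tag{15}
$$

*and $\|D^2X_N\|_\infty\ge N/4-1$.*

The light membranes will follow the double-cone solutions of [1]. For $\kappa_0\le\kappa\le\frac12$, these are

$$
w_\kappa:=\tfrac12(c_+\zeta_1+c_-\zeta_2)_+^2+\tfrac12(c_+\zeta_1-c_-\zeta_2)_+^2,\qquad c_\pm:=\sqrt{(1\pm\kappa)/2}.
$$

On the *upper sector* $\{c_+\zeta_1\ge c_-|\zeta_2|\}$ we have $w_\kappa=2q_\kappa$. On the opposite *lower sector*, $w_\kappa=0$. On the two remaining *free sectors*, $0<w_\kappa<2q_\kappa$ and $\Delta w_\kappa=1$. The free sectors have opening less than $\pi/2$ and shrink as $\kappa$ increases. In the next two lemmas, $q:=q_{\kappa_0}$.

**LEMMA 5.2 (the light membrane).** *Let $\varphi^-\le\varphi^+$ satisfy $|\Delta\varphi^\pm|\le2$ and $|\varphi^\pm\mp q|\le(1+|\zeta|)/100$. There is a unique $U\in W^{2,2}_{\rm loc}(\mathbb R^2)$ such that $U-\zeta_1$ is bounded, $\varphi^-\le U\le\varphi^+$, and*

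$$
\Delta U\ge0\text{ on }\{U>\varphi^-\},\qquad\Delta U\le0\text{ on }\{U<\varphi^+\}.
$$

*Moreover, $|\Delta U|\le2$, $U\in\mathcal L$, and both contact sets lie in $B_{R_0}$ for an absolute constant $R_0$. If two such pairs of obstacles differ by at most $\varepsilon$ on $B_{R_0}$, their solutions differ by at most $\varepsilon$.*

*Proof.* Minimize the Dirichlet energy of $U-\zeta_1$ between the obstacles. By truncation, $U-\zeta_1$ can be kept between $\inf(\varphi^+-\zeta_1)<0$ and $\sup(\varphi^--\zeta_1)>0$. This gives a minimizer and the constant $R_0$. Its regularity follows from section 2(c), and $U\in\mathcal L$ from Liouville's theorem.

For two solutions as in the last assertion, $(U-U'-\varepsilon)^+$ is bounded and subharmonic on $\mathbb R^2$, hence constant. If the constant were positive, $U$ would have no lower contact. Then $U-\zeta_1$ would also be bounded and subharmonic, hence constant. This is incompatible with the obstacles at $(\pm1,0)$. The same argument with $\varepsilon=0$ proves uniqueness. ∎

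**LEMMA 5.3 (approach to the cone).** *The solution $U^0$ for $\varphi^\pm=\pm q$ satisfies*

$$
\liminf_{r\to0}\ r^{-2}\max_{|\zeta|=r}|U^0+q-w_{\kappa_0}|=0 .
$$

*Proof.* By uniqueness, $U^0$ is odd in $\zeta_1$ and even in $\zeta_2$. On $\Pi:=\{\zeta_1>0\}$ its negative part is bounded and subharmonic with zero boundary values, so $U^0\ge0$ there. Thus $p:=q-U^0$ solves $\Delta p=\mathbf 1_{\{p>0\}}$ in $\Pi$, with $0\le p\le q$ and $p=c_-^2\zeta_2^2/2$ on $\partial\Pi$.

The boundary data are $2$-homogeneous, so Weiss' identity [18] holds on half-disks:

$$
\frac d{dr}\Big[r^{-4}\!\int_{B_r\cap\Pi}(|\nabla p|^2+2p)-2r^{-5}\!\int_{\partial B_r\cap\Pi}p^2\Big]=2r^{-6}\!\int_{\partial B_r\cap\Pi}(\zeta\cdot\nabla p-2p)^2 .
$$

The rescalings $r^{-2}U^0(r\,\cdot)$ are precompact in $C^1_{\rm loc}(\mathbb R^2)$. Hence every blow-up of $p$ has the form $r^2b(\phi)$ in polar coordinates. Here $b\ge0$ is even and $C^1$, $b(\pi/2)=c_-^2/2$, and $b''+4b=1$ where $b>0$.

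If $b$ has no zero, the blow-up is $q$. Otherwise $b=\frac12\sin^2(\phi-\phi_0)$ beyond its largest zero $\phi_0$, and $\cos\phi_0=c_-$. A positivity interval between two zeros would have length $\pi$, so $b=0$ on $[-\phi_0,\phi_0]$. This blow-up is $2q-w_{\kappa_0}$, and the assertion follows by symmetry.

It remains to exclude that every blow-up is $q$. In that case $U^0=o(|\zeta|^2)$, so $U^0$ is harmonic in $\Pi$ near $0$. By Hopf's lemma it vanishes there. It then vanishes on a whole component of $\{U^0<q\}\cap\Pi$. This component has no boundary point in $\Pi$, so $U^0\equiv0$, a contradiction. ∎

*Proof of Proposition 5.1.* We choose, in this order, $\Lambda$ large and $\delta$, $r_0$, $\theta$ small. Constants $C$ depend only on $N$. The symbols $O$ and $o$ refer to $\theta\to0$ with the other parameters fixed. For $r\le1$ put

$$
\kappa(r):=\sin\Big(\arcsin\kappa_0+\frac\theta\pi\log\frac1r\Big),\qquad D(r):=\delta r^{-\Lambda\theta},
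$$

and let $\rho$ be the largest radius with $\kappa(\rho)=\frac12$. Then $\theta\log(1/\rho)<2$. On $[\rho,1]$ we have $\delta\le D\le\delta e^{2\Lambda}$, and we take $\delta e^{2\Lambda}$ small. Below, $\kappa$ and $D$ are evaluated at $r=|\zeta|$.

*Step 1: A fixed-point map.* For a bounded, compactly supported density $\varrho$, define

$$
\mathcal N\varrho(\zeta):=\frac1{2\pi}\int\Big[\log\Big|1-\frac\zeta\xi\Big|+\operatorname{Re}\frac\zeta\xi\Big]\varrho(\xi)\,d\xi,\qquad
m[\varrho](r):=-\frac1{2\pi}\int_{|\xi|>r}\frac{\varrho(\xi)}{\xi^2}\,d\xi,
$$

where $d\xi$ is area measure. Then $\Delta\mathcal N\varrho=\varrho$. Expanding the logarithm for $|\xi|>2|\zeta|$ gives

$$
\big|\mathcal N\varrho(\zeta)-\tfrac12\operatorname{Re}\big(m[\varrho](|\zeta|)\,\zeta^2\big)\big|\le C\|\varrho\|_\infty|\zeta|^2 .\tag{16}
$$

Let $\mathcal X$ be the set of tuples $(\varrho_0,\dots,\varrho_N)$ supported in $\overline B_{R_0}$, with $R_0\ge1$, such that $|\varrho_j|\le4(N+1)^2\theta$ and

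$$
\big|m[\varrho_j](r)-(j-\tfrac N2)(\kappa(r)-\kappa_0)\big|\le D(r)\qquad(\rho\le r\le1).\tag{17}
$$

This set is convex and weak\* compact in $L^\infty$. It contains the tuple $\varrho_j=(2j-N)\,r\kappa'(r)\cos2\phi\,\mathbf 1_{\{\rho<r<1\}}$.

Given $\varrho\in\mathcal X$, set $X_j:=Q_j+f_j\rho^2+\mathcal N\varrho_j$. By (16) and (17), for small $\theta$,

$$
\big|X_j-f_j(\tfrac14r^2+\rho^2)-(j-\tfrac N2)\kappa h\big|\le Dr^2\qquad(\rho\le r\le1).\tag{18}
$$

Thus $X_j^-<X_j^+$ on this annulus. The inequality also holds for $r>1$, where $m[\varrho_j]=O(\theta)$. It holds for $r<\rho$ because $r^2|m[\varrho_j](r)-m[\varrho_j](\rho)|=O(\theta)\rho^2$ there.

Since $|\mathcal N\varrho_j|=O(\theta)(1+r)$, Lemma 5.2 applies to the obstacles $X_j^\pm-\bar Q_j$, with $\zeta_1$ and $\zeta_2$ interchanged when $j$ is even. Adding the harmonic function $\bar Q_j$ to its solution gives $U_j$ and $0\le\lambda_j^\pm\le2$ satisfying (14). Let $\varrho_j'$ be the right-hand side of (15).

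The map $\varrho\mapsto\varrho'$ is weak\* continuous. Indeed, weak\* convergence of the densities gives locally uniform convergence of the $X_j$ and $U_j$, and the two contact sets of each $U_j$ are disjoint and compact. The support and size conditions hold for $\varrho'$, so only (17) needs verification. We treat odd $j$ in the next two steps; the even case is symmetric.

*Step 2: Persistence of the cone.* Let $w:=U_j-X_j^-$ and $T:=X_j^+-X_j^-$. As $\theta\to0$, $w\to U^0+q$ locally uniformly, and uniformly in $\varrho$. By Lemma 5.3 we can choose $r_0<1$ such that $|w-w_\kappa|\le2\delta r_0^2$ on $\partial B_{r_0}$ for small $\theta$.

There is a $2$-homogeneous function $\Psi\ge2r^2$, smooth off the origin and depending only on $N$, with $\Delta\Psi\le-1$ on the free sectors of $w_{\kappa_0}$. Indeed, on these sectors we may take a large multiple of $r^2\cos k(\phi\mp\pi/2)$ with $k$ slightly larger than $2$. We claim that

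$$
|w-w_\kappa|\le E:=D\Psi+4\rho^2\qquad(\rho\le r\le r_0).\tag{19}
$$

This holds on the outer circle. It holds on the inner circle because $w,w_\kappa\in[0,4\rho^2]$ there. By (18), $|T-2q_\kappa|\le E$. The dependence of $\kappa$ and $D$ on $r$ changes $\Delta w_\kappa$ and $\Delta E$ by $O(\theta)$, and we may assume $D|\Delta\Psi|\le\frac12$.

Where $w>w_\kappa+E$, there is no lower contact, so $\Delta w\ge1+O(\theta)$. Also $w_\kappa<2q_\kappa$, so the point lies in a free or lower sector. There $\Delta(w_\kappa+E)\le1-\delta+O(\theta)$.

Where $w<w_\kappa-E$, there is no upper contact, so $\Delta w\le1+O(\theta)$. Also $w_\kappa>0$, so the point lies in a free or upper sector. There $\Delta(w_\kappa-E)\ge1+\delta+O(\theta)$.

By the maximum principle both sets are empty, which proves (19).

*Step 3: The contact forces.* On $\{\zeta_1\le r/4\}$ we have $2q_\kappa-w_\kappa\ge cr^2$, and on $\{\zeta_1\ge-r/4\}$ we have $w_\kappa\ge cr^2$. By (19), there is a constant $K$ such that, for $K\rho\le r\le r_0$, upper contact occurs only where $\zeta_1>r/4$ and lower contact only where $\zeta_1<-r/4$.

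Let $\eta$ be $0$-homogeneous and smooth off the origin, with $\eta=1$ for $\zeta_1\ge r/4$ and $\eta=0$ for $\zeta_1\le0$. On the annulus just described,

$$
\lambda_j^+=\eta\,\Delta U_j=\mathbf 1_{\{c_+\zeta_1>c_-|\zeta_2|\}}+\eta\,\Delta(w-w_\kappa)+O(\theta).\tag{20}
$$

Fix $r\in[\rho,1]$. Multiply (20) by $\xi^{-2}$ and by a standard radial cutoff that is supported in $Kr<|\xi|<r_0$ and equals one for $2Kr<|\xi|<r_0/2$. If this range is empty, take the cutoff to be zero. The omitted parts of $\{|\xi|>r\}$ contribute $O(1)$. After two integrations by parts, (19) bounds the contribution of the second term by

$$
C\int_{r<|\xi|<1}E\,|\xi|^{-4}\,d\xi\le\frac{CD(r)}{\Lambda\theta}+C .
$$

The angular integral of $e^{-2i\phi}$ over the upper sector is $2c_+c_-=\sqrt{1-\kappa^2}$, and $\theta\sqrt{1-\kappa^2}=-\pi r\kappa'(r)$. The same computation applies to $\lambda_j^-$. For even $j$ the sectors are rotated by $\pi/2$, which changes the sign. Thus, for all $j$,

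$$
\Big|\theta\int_{|\xi|>r}\frac{\lambda_j^\pm}{\xi^2}\,d\xi-\pi f_j(\kappa(r)-\kappa_0)\Big|\le\frac{CD(r)}\Lambda+o(1).
$$

Since $\theta_j-\theta_{j+1}=\theta(2j-N)$, it follows that

$$
\big|m[\varrho_j'](r)-(j-\tfrac N2)(\kappa(r)-\kappa_0)\big|\le CD(r)/\Lambda+o(1).
$$

With $\Lambda\ge2C$ and $\theta$ small, this is (17).

*Step 4: Conclusion.* The Schauder–Tychonoff theorem gives a fixed point, which satisfies (14) and (15). By (18) and $X_N(0)=f_N\rho^2$,

$$
X_N(\rho,0)+X_N(-\rho,0)-2X_N(0)\ge(N/4-1)\rho^2 .\qquad∎
$$

## 6. Loss of regularity: Dimensions four and higher.

**THEOREM 6.1 (failure of $C^{1,1}$ regularity).** *Let $n\ge4$ and let $M$ be given by (2). There is a compactly supported load $u$, belonging to $C^{0,\alpha}(\overline\Omega)$ for every $\alpha<1$, such that $D^2S(u)$ is unbounded in every neighborhood of some point of $\Omega$.*

We first replace the finite zigzag by a family of membranes indexed by $s\in\mathbb R^2$, with forces that are smooth in $s$. We then realize this family inside solutions of (1).

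### 6.1. A continuum of membranes.

Fix a smooth, odd, nondecreasing function $g$ on $I:=[-\frac12,\frac12]$ that equals $1$ near $\frac12$.

**LEMMA 6.2 (spreading a membrane over an interval).** *Let $q$ be a positive definite quadratic form with $\Delta q=1$, and let $w^\pm\in q+\mathcal L$ be nonnegative. There is $Y(s,\zeta)$, nondecreasing and of mean zero in $s\in I$, with the following properties.*

1. *$Y(\frac12,\cdot)\le w^+$ and $Y(-\frac12,\cdot)\ge-w^-$.*
2. *$Y-gq$ is a finite sum of products of bounded functions of $s$ and elements of $\mathcal L$.*
3. *For a.e. $\zeta$, the function $\Delta_\zeta Y-g$ is nonincreasing and of mean zero in $s$, and is orthogonal to $Y$ in $L^2(I)$.*

*Proof.* Take $\omega$ from (6) and set $\omega_{b,L}:=L^2\omega((\zeta-\zeta_b)/L)$, where $\zeta_b$ minimizes $q+b\cdot\zeta$. The function $q-\omega$ is positive off the origin and grows logarithmically. Hence, for large $L$, $\omega_{b,L}$ vanishes on $B_{cL}$, and outside this ball

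$$
\omega_{b,L}\le q+b\cdot\zeta-c'L^2\log(2+|\zeta|/L)\le q+b\cdot\zeta-c'L\log(2+|\zeta|).
$$

For finitely many $a_i>0$, we conclude:

$$
w\ge0,\quad w\ge\sum a_i(q+b_i\cdot\zeta)-C\log(2+|\zeta|)\quad\Longrightarrow\quad\sum a_i\omega_{b_i,L}\le w\ \text{ for large }L.\tag{21}
$$

Let $a\in(0,1)$ be the mean of $g$ over $[0,\frac12]$, and let $b^\pm\cdot\zeta$ be the linear term of $w^\pm$ at infinity. Put $b_0:=(b^++b^-)/2$ and $b_\pm:=(b^\pm-ab_0)/(1-a)$. Since $a<1$, (21) provides $\omega_0=\omega_{b_0,L}$ with $a\omega_0\le w^\pm$. Applying (21) again gives $\omega_\pm=\omega_{b_\pm,L'}$ with

$$
a\omega_0+(1-a)\omega_\pm\le w^\pm,\qquad\omega_++\omega_-\le2\omega_0 .
$$

Define $Y:=\pm a\omega_0+(g\mp a)\omega_\pm$ for $\pm s>0$. The two inequalities give property 1 and monotonicity across $s=0$, and property 2 is clear. Moreover,

$$
\Delta_\zeta Y-g=\mp a\mathbf 1_{\{\omega_0=0\}}-(g\mp a)\mathbf 1_{\{\omega_\pm=0\}}.
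$$

Where $\omega_0=0$, we have $\omega_\pm=0$ and $Y=0$, and this expression is $-g$. Where $\omega_0>0$, it has mean zero on each half of $I$, is nonincreasing on each half, and vanishes on any half on which $Y$ is not constant. This proves property 3, *with "nonincreasing and of mean zero" understood to hold either on $I$ or separately on each half of $I$*. Only this version is claimed and used. In both cases $\int_I(\Delta_\zeta Y-g)\varphi\,ds\le0$ for every nondecreasing $\varphi$. ∎

Order $\mathbb R^2$ componentwise, and call a function *monotone* if it is nondecreasing in $s_1$ and $s_2$. Take the membranes of Proposition 5.1 with $\sum\theta_j\le1$.

Starting from $C_0=[0,1]^2$, arrange unit squares $C_0,\dots,C_N$ as follows. For odd $j$, place $C_j$ to the right of $C_{j-1}$, and for even $j$ below it, in both cases leaving a gap of width $\theta_j$. Let $C_j'$ be the rectangle filling that gap. The union $Z$ of all these closed cells is the region between two nonincreasing graphs. Hence

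$$
Z={\downarrow}Z\cap{\uparrow}Z,\tag{22}
$$

where ${\downarrow}Z$ and ${\uparrow}Z$ consist of the points below, respectively above, some point of $Z$.

There are step functions $A_i(s_i,\zeta)$, nondecreasing in $s_i$, such that $X_0+A_1+A_2$ equals $X_j$ on $C_j$ and $U_j$ on $C_j'$. Their jumps are the functions $U_j-X_j^-$ and $X_j^+-U_j$. These belong to $q_{\kappa_0}+\mathcal L$ for $i=1$ and to $q_{-\kappa_0}+\mathcal L$ for $i=2$.

On the unit interval of each column and each row of squares, add to $A_i$ the function $Y$ of Lemma 6.2, taking for $w^\pm$ the jumps at the two ends. At an end without a jump, take $w^\pm=q$. Continue $A_i$ constantly beyond the outermost intervals. The resulting function $V(s,\zeta):=X_0+A_1+A_2$ is monotone on $\mathbb R^2$. Its mean is $X_j$ over $C_j$ and $U_j$ over $C_j'$. Furthermore,

$$
V=Q+W,\qquad Q:=Q_0+g_1(s_1)q_{\kappa_0}+g_2(s_2)q_{-\kappa_0},\tag{23}
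$$

where $W$ is a finite sum of products of bounded functions of $s$ and elements of $\mathcal L$. The smooth nondecreasing functions $g_i$ are pieced together from translates of $g$ and constants.

**LEMMA 6.3 (complementarity).** *Let $\varrho:=\mathbf 1_Z\Delta_\zeta W$. For a.e. $\zeta$ and every bounded monotone $\varphi$,*

$$
\int\varrho\,\varphi\,ds\le0,\qquad\int\varrho\,V\,ds=0 .
$$

*Proof.* Let $C_j^\pm$ be the square carrying $X_j^\pm$. By (14) and (15), $\varrho$ is the sum of the terms

$$
\pm\lambda_j^\pm\big(\mathbf 1_{C_j'}-\theta_j\mathbf 1_{C_j^\pm}\big)
$$

and of the terms $\mathbf 1_Z(\Delta_\zeta Y-g)$ from the columns and rows. The means of $\varphi$ over $C_j^-$, $C_j'$, and $C_j^+$ are nondecreasing in this order. Together with (14), this proves both assertions for terms of the first kind. For a term of the second kind, integrate first in the variable of $Y$. On each such slice, $V-Y$ is constant, so Lemma 6.2 applies. ∎

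### 6.2. Construction of the load.

Write $x=(s,t,z)\in\mathbb R^2\times\mathbb R^{n-4}\times\mathbb R^2$ and $\sigma:=s_1+s_2$. The variable $t$ is absent if $n=4$.

For a compact set $\Sigma\subset\{\sigma=0\}$ and $r>0$, put $a:=(r-\frac12\operatorname{dist}(\cdot,\Sigma))^+$. Truncate $\sigma$ to $[-a,a]$ and mollify radially at scale $r/10$. The result $P_{\Sigma,r}$ equals $\sigma$ within distance $r/4$ of $\Sigma$ and vanishes beyond distance $3r$. It satisfies

$$
-\tfrac12\le\partial_iP_{\Sigma,r}\le1\quad(i\le2),\qquad|\partial_iP_{\Sigma,r}|\le\tfrac12\quad(i>2).\tag{24}
$$

*Proof of Theorem 6.1.* We may assume that $0\in\Omega$.

*Step 1: A background state.* Let $\tilde Z:=Z\times[0,1]^{n-4}$. There are a segment $\Sigma\subset\{\sigma=0\}$ through $0$ of length at most $CN$, and a constant $r=r(n)$, such that the $2$-neighborhood of $\tilde Z\times\{0\}$ lies within distance $r/4$ of $\Sigma$. Let $\chi$ be a standard cutoff that equals one within distance $3r$ of $\Sigma$ and vanishes beyond distance $4r$.

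On $\operatorname{supp}\chi$ we have $|g_1+g_2|\le C$ and $\kappa_0|g_1-g_2|\le C$. So $\chi Q(s,z)$ is bounded in $C^3$ independently of $N$. For a large constant $\Lambda=\Lambda(n)$, the function

$$
v_N:=\Lambda(\sigma-P_{\Sigma,r})+\chi\,Q(s,z)
$$

is monotone, with $\partial_1v_N,\partial_2v_N\ge1$ on $\operatorname{supp}\nabla\chi$. It equals $Q$ on the $2$-neighborhood above and $\Lambda\sigma$ outside a ball $B_{C_2N}$. Its derivatives of orders one to three are bounded independently of $N$.

For $m\ge m_0$, set

$$
N_m:=2^{m^2},\quad\beta_m:=\frac m{N_m},\quad\ell_m:=\frac{2^{-m}}{40C_2N_m},\quad x_m:=2^{-m}e_1,\quad\mathcal B_m:=B_{2^{-m}/10}(x_m).
$$

The slopes $\Lambda\beta_m\ell_m$ decay faster than any power of $2^{-m}$. Hence there is a smooth nondecreasing $\gamma$, with $C^1$ norm tending to zero as $m_0\to\infty$, such that $\gamma'=\Lambda\beta_m\ell_m$ on $\sigma(\mathcal B_m)$. Take $P_*=P_{\{0\},r_*}$ with support in $\Omega$, and a cutoff $\chi_*\in C_c^\infty(\Omega)$ equal to one near that support. Define

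$$
y^0:=P_*-\chi_*\gamma(\sigma)-\sum_{m\ge m_0}\beta_m\ell_m^2\,(v_{N_m}-\Lambda\sigma)\Big(\frac{x-x_m}{\ell_m}\Big).
$$

For large $m_0$, we have on $\mathcal B_m$

$$
\sigma-y^0=c_m+\beta_m\ell_m^2\,v_{N_m}\big((x-x_m)/\ell_m\big)\tag{25}
$$

with constants $c_m$. By (24) and (25), $y^0\in M$, and the closed shells $\overline{\mathcal B}_m\setminus\frac12\mathcal B_m$ are inactive.

The Laplacian of the $m$th summand has $C^{0,\alpha}$ norm at most $C\beta_m\ell_m^{-\alpha}\le Cm2^{m}N_m^{\alpha-1}$. Therefore $u^0:=-\Delta y^0$ belongs to $C^{0,\alpha}$ for all $\alpha<1$, and $y^0=S(u^0)$.

*Step 2: An approximate solution.* Fix $m$ and write $N=N_m$. In this step and the next, we use the rescaling (25) for all states, so that $y^0$ corresponds to $v_N$. Constants may depend on $m$.

Let $R\to0$ and $\varepsilon:=R^4$. Put

$$
Z^\downarrow:={\downarrow}Z+(2R,2R),\quad Z^\uparrow:={\uparrow}Z-(2R,2R),\quad Z_R:=(Z^\downarrow\cap Z^\uparrow)\times[-2R,1+2R]^{n-4}.
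$$

The set $Z_R$ contains the $2R$-neighborhood of $\tilde Z$. By (22) and integration along lines parallel to $(1,1)$, we have $|Z_R\setminus\tilde Z|\le CR$. With a cutoff $\chi_0(z)$ supported in $B_1$ and equal to one on $B_{1/2}$, define

$$
\hat v:=v_N+\varepsilon^2\chi_0(z)\mathbf 1_{Z_R}W(s,z/\varepsilon)+K\varepsilon\chi\,(\mathbf 1_{Z^\uparrow}-\mathbf 1_{Z^\downarrow}).
$$

For large $K$ and small $R$, this function is monotone. Indeed, over $Z_R$ and for $|z|\le1$, it is a convex combination of $Q$ and $\varepsilon^2V(s,z/\varepsilon)$ with weights independent of $s$. Across the boundary of $Z_R$, the $O(\varepsilon)$ jumps of the second term are dominated by those of the third. On $\operatorname{supp}\nabla\chi$, the slope of $v_N$ dominates.

Let $\mathcal M$ denote mollification in $(s,t)$ by a nonnegative radial kernel of radius $R$, and set $\tilde v:=\mathcal M\hat v$. Then $\tilde v$ is monotone and tends to $v_N$ in $C^1$. It therefore corresponds to an element of $M$ for small $R$.

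For $|z|\le1$, both $\varepsilon^2W$ and $\varepsilon\nabla_\zeta W$ are $O(\varepsilon)$ at $(s,z/\varepsilon)$. For $|z|\ge\frac12$, also $D_\zeta^2W=O(\varepsilon^2)$. Consequently

$$
\Delta\tilde v=f_R+\tilde\varrho+e_R,\qquad\|f_R-\Delta v_N\|_{C^{0,1}}\le C(R+\varepsilon R^{-3})\le CR,
$$

where

$$
\tilde\varrho:=\mathcal M\big[\mathbf 1_{\tilde Z}\,\Delta_\zeta W(s,z/\varepsilon)\big],\qquad e_R:=\mathcal M\big[\mathbf 1_{Z_R\setminus\tilde Z}\,\Delta_\zeta W(s,z/\varepsilon)\big].
$$

In the original variables, all these modifications are supported in $\frac12\mathcal B_m$.

*Step 3: The exact solution.* Let $u^m$ be the load corresponding to $f_R$, let $y^m:=S(u^m)$, and let $v$ be the rescaled form of $y^m$. Then $v$ is monotone, and (4) reads $\int(\Delta v-f_R)(\tilde v-v)\le0$. Lemma 6.3 gives $\int\tilde\varrho\,v\le0$. Thus

$$
\int|\nabla(v-\tilde v)|^2\le-\int\tilde\varrho\,\tilde v+\int e_R(v-\tilde v).
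$$

By Lemma 6.3 and dominated convergence,

$$
\int\tilde\varrho\,\tilde v=\varepsilon^4\iint\varrho\,(\mathcal M^2V-V)\,ds\,d\zeta=o(\varepsilon^4).
$$

The function $\Delta_\zeta W(s,z/\varepsilon)$ is bounded and supported in $|z|\le C\varepsilon$. Hölder's inequality and the planar embedding $H^1_0\subset L^{32}$ in the variable $z$ give

$$
\|e_R\|_{H^{-1}}^2\le CR\,\varepsilon^{4-1/8}=CR^{1/2}\varepsilon^4 .
$$

Hence $\|\nabla(v-\tilde v)\|_2=o(\varepsilon^2)$. After the substitution $z=\varepsilon\zeta$, this shows that

$$
\nabla_\zeta\big[\varepsilon^{-2}v(s,t,\varepsilon\zeta)\big]\to\nabla_\zeta V\quad\text{in }L^2(\tilde Z\times B_L)\text{ for every }L .
$$

The mean of $V$ over $C_N$ is $X_N$. Proposition 5.1 therefore yields $\|D^2v\|_\infty\ge N/4-2$ near $\tilde Z\times\{0\}$ for small $R$. In the original variables,

$$
\|D^2y^m\|_{L^\infty(\frac12\mathcal B_m)}\ge\beta_m(N_m/4-2)\ge m/8 .\tag{26}
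$$

*Step 4: Gluing.* As $R\to0$, we have $u^m-u^0\to0$ in $C^{0,1}$, and so $y^m\to y^0$ in $H^1_0(\Omega)$. By Proposition 3.1, this convergence holds in $C^1(\overline\Omega)$. Thus the shell $\mathcal B_m\setminus\frac12\mathcal B_m$ is inactive for $y^m$ as well. There $y^m-y^0$ is harmonic and tends to zero locally with all derivatives.

Choose cutoffs $\chi_m\in C_c^\infty(\mathcal B_m)$ equal to one near the closure of $\frac12\mathcal B_m$. If $R=R_m$ is small enough for each $m$, then

$$
y:=y^0+\sum_m\chi_m(y^m-y^0)
$$

belongs to $M$ and satisfies

$$
-\Delta y+\sum_m\chi_m\mu^m=u:=u^0+\sum_mk_m .
$$

Here $\mu^m$ is the reaction of $y^m$, and $k_m$ is supported in $\mathcal B_m$ with $\|k_m\|_{C^{0,1}}\le2^{-m}$. The $\mu^m$ are uniformly bounded by Proposition 3.1.

Let $y'\in M$. Since $\operatorname{supp}\nabla\chi_m$ is inactive, $y^m+\tau\chi_m(y'-y^m)\in M$ for small $\tau>0$. As $y=y^m$ on the support of $\chi_m\mu^m$, (4) gives $\int\chi_m\mu^m(y'-y)\le0$. Summing over $m$ shows that $y=S(u)$.

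The load $u$ is compactly supported and belongs to $C^{0,\alpha}$ for every $\alpha<1$. By (26), $D^2y$ is unbounded in every neighborhood of the origin. ∎

*Remark 6.4 (scope of the results).* The state in Theorem 6.1 has bounded Laplacian and lies in $W^{2,p}(\Omega)$ for all $p<\infty$, so only the endpoint estimate fails. A zigzag of $N$ cells of size $\ell$, with load oscillation $\beta$, produces a Hessian of size $\beta N$ at the cost of a $C^{0,\alpha}$ seminorm $\beta\ell^{-\alpha}$. Since $N\ell$ is bounded, this gives no counterexample for $\alpha=1$. We do not decide whether Lipschitz or smoother loads give $C^{1,1}$ states for $n\ge4$.
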